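# Acceleration without Dense Messages in Distributed Low-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of diameter $D$ estimates a $p\times p$ matrix of rank $r$ from $N$ noisy Gaussian measurements, whose unknown covariance has condition number $\kappa$. The accelerated method of Maros and Scutari takes order $\sqrt\kappa$ iterations and transmits full matrices in each one. They asked whether dense messages can be avoided. We show that they can in this model.

Let $\eta\in[1,\kappa]$ bound the variance of the design along unit rank-one directions, relative to its smallest eigenvalue. For $N\gtrsim\eta rp$, we give a protocol on a spanning tree that attains the error rate of the centralized nuclear-norm estimator in $\widetilde{\mathcal O}(D\sqrt\kappa)$ rounds. Each link carries $\widetilde{\mathcal O}(\eta rp)$ bits *over the entire run*, compared with order $\sqrt\kappa\,p^2$ numbers before. For bounded $\eta$, this is the cost of sending the answer polylogarithmically many times.

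We also prove lower bounds for arbitrary protocols when each agent holds few samples. An agent that outputs an accurate estimate must receive $\Omega(rp)$ bits. For $r\ge\kappa$ and dimension exponential in $\sqrt\kappa$, order $\sqrt\kappa$ rounds are necessary up to a logarithmic factor, even with dense messages.

## 1 Introduction

Suppose $m$ agents sit at the vertices of a connected graph of diameter $D$. Agent $i$ holds $n$ independent observations, indexed by $\mathcal S_i$, from the model

$$y_j=\langle X_j,\Theta^\star\rangle+w_j,\qquad \operatorname{vec}(X_j)\sim\mathcal N(0,\Sigma),\qquad \operatorname{rank}\Theta^\star\le r. \tag{1}$$

Here $\Theta^\star\in\mathbb R^{p\times p}$, and the unknown covariance is scaled so that $I\preceq\Sigma\preceq\kappa I$. The local and global losses are

$$f_i(\Theta)=\frac1{2n}\sum_{j\in\mathcal S_i}(\langle X_j,\Theta\rangle-y_j)^2,\qquad f=\frac1m\sum_{i=1}^m f_i. \tag{2}$$

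Let $\eta\in[1,\kappa]$ satisfy $\operatorname{Var}(a^\top X_jb)\le\eta$ for all unit vectors $a,b$. With $N=mn\gtrsim\eta rp$ samples and noise variance $\sigma^2$, the centralized nuclear-norm estimator has squared error $\mathcal O(\sigma^2\eta rp/N)$ [2, 3]. This allows $N\ll p^2$. Moreover, $\eta$ can be bounded while $\kappa$ is large: a spike of $\Sigma$ along the matrix $I/\sqrt p$ adds at most $\kappa/p$ to $\eta$.

Maros and Scutari [1] reach centralized precision with

$$\widetilde{\mathcal O}\Big(\sqrt\kappa\,\frac{\log m}{1-\rho}\log\frac1\varepsilon\Big)\quad\text{messages of $p^2$ numbers per link}, \tag{3}$$

where $1-\rho$ is the spectral gap of the gossip matrix. The unknown has only about $rp$ degrees of freedom, and they leave open whether all components must be transmitted. We study how little can be sent without giving up the $\sqrt\kappa$ rate.

### 1.1 Acceleration with short messages: Challenges and open problems

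Existing ways to shorten messages either lose acceleration or restrict the design.

**First**, Frank–Wolfe and greedy rank-one methods use gradients only through matrix-vector products [4], so their messages have length $\mathcal O(p)$ [5]. Their standard rate translates into order $\eta r$ *sequential* steps to halve the error. The rank-$r$ variant of [6] takes order $\kappa$ steps. Sparsified mirror descent [7] also has small messages, but it visits the agents one after another.

**Second**, factorized methods exchange $p\times r$ matrices. Their decentralized guarantees [8] assume restricted isometry, which excludes ill-conditioned designs.

**Third**, accelerated methods with generic compression [9] pay for the compression ratio in iterations. Their bounds on total traffic remain at least of order $p^2$.

The obstacle is that an accelerated method needs a nonlinear spectral function of a matrix that no agent knows. Even one rank-$r$ decomposition per iteration would cost $\sqrt\kappa\,rp$, and the truncation errors would feed into the momentum.

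As for lower bounds, the classical $\sqrt\kappa$ bounds [10, 11] restrict the operations allowed and choose the local losses adversarially. The bit lower bounds in [12, 13] do not address how the number of rounds depends on $\kappa$.

### 1.2 Main contributions

**Algorithm design:** We give an accelerated mirror method whose dual matrix stays distributed and whose primal iterates are replaced by random low-rank sketches. The new ingredient is to anchor each update to earlier iterates at all dyadic time scales. As a result, a preconditioner for the dual matrix can be maintained with $\widetilde{\mathcal O}(\eta r)$ matrix-vector products in total.

**Statistical-computational guarantees:** In model (1) with $N\gtrsim\eta rp$ and known bounds on the parameters, the method attains error $\mathcal O(\sigma^2\eta rp/N)+\varepsilon$ using

$$\widetilde{\mathcal O}(D\sqrt\kappa)\ \text{ rounds}\qquad\text{and}\qquad\widetilde{\mathcal O}(\eta rp)\ \text{ bits per link in total}. \tag{4}$$

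It therefore combines the round count of Nesterov's method with the traffic of Frank–Wolfe. The underlying theorem covers any convex loss with the restricted curvature of Assumption 1.

**Lower bounds:** When local samples are few, every protocol must deliver $\Omega(rp)$ bits to an agent that outputs the estimate. If also $r\ge\kappa$ and $rp\ge m\,e^{\Omega(\sqrt\kappa)}$, it needs order $\sqrt\kappa$ rounds, up to a logarithm of $m$, $\kappa$ and its traffic per unknown. Both bounds hold for i.i.d. Gaussian data with $\eta=2$.

Several tools are borrowed. Sketching the square root of a matrix mirror map appears in [14, 15], and dyadic lazy maintenance in interior-point methods [16]. Contour quadrature for matrix functions is from [17], and restarting with truncation is used in [18]. The round lower bound is a continuous form of pointer chasing [19].

## 2 Setup and Background

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|$ for the Frobenius, nuclear and operator norms. The letter $C$ denotes universal constants. We fix

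$$c=10^{-7},\qquad \Lambda=\log(4\kappa p/r),\qquad K=\min\{\sqrt\kappa,\ \eta r\},\qquad s=\lceil \eta r/K\rceil .$$

• **RSC & RSM:** Let $\mathcal D_f(\Theta',\Theta)=f(\Theta')-f(\Theta)-\langle\nabla f(\Theta),\Theta'-\Theta\rangle$.

**Assumption 1.** *The function $f=\frac1m\sum_if_i$ is convex, each $f_i$ is differentiable, $\operatorname{rank}\Theta^\star\le r\le p$, and $\|\Theta^\star\|_F\le1$. The agents know $r$ and numbers $1\le\eta\le\kappa$, $\zeta\ge0$, $G\ge1$ such that, for all $\Theta,H$:*

*(i) (Restricted strong convexity) $\mathcal D_f(\Theta^\star+H,\Theta^\star)\ge\frac14\|H\|_F^2-\frac cr\|H\|_*^2$.*

*(ii) (Restricted smoothness) $\mathcal D_f(\Theta+H,\Theta)\le Q(H)$, for a positive semidefinite quadratic form $Q$ satisfying*

$$Q(H)\le\kappa\|H\|_F^2+\tfrac1r\|H\|_*^2\qquad\text{and}\qquad Q(H)\le2\eta\|H\|_*^2 .$$

*(iii) $\|\nabla f(\Theta^\star)\|\le\zeta/\sqrt r$, and $\|\nabla f_i(\Theta)\|_F\le G(1+\|\Theta\|_F)$ for every $i$.*

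The constant $G$ affects only the word length.

• **Statistical model:**

**Assumption 2.** *Model (1) holds with $I\preceq\Sigma\preceq\kappa I$, rank-one variances at most $\eta\le\kappa$, $\|\Theta^\star\|_F\le1$, and independent centered Gaussian noise of variance at most $\sigma^2\le1$. The agents know $r,\kappa,\eta,\sigma$.*

**Lemma 1.** *Under Assumption 2 and $N\ge C\eta rp$, the losses (2) satisfy Assumption 1 with probability at least $1-Ce^{-p/C}$, with $\zeta=C\sigma\sqrt{\eta rp/N}$ and $G=(2Np\kappa)^C$.*

• **On the network:** In each synchronous round, every agent may send a bit string to each neighbor. The message lengths follow a schedule fixed in advance. The contents may depend arbitrarily on local data, earlier messages and random coins. Our protocol uses a breadth-first spanning tree with an arbitrary root.

## 3 Algorithm Design

The basic unit is a *run*. It starts from $\Theta_0$ with rank at most $r$ and $\|\Theta_0-\Theta^\star\|_F\le R$, and it reduces the error by a constant factor.

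### 3.1 Warm-up: Acceleration with dyadic anchors

Put $J=C_1\Lambda^2$ for a sufficiently large universal $C_1$. Let $T=2^L$ be the least power of two with $T\ge100J^2K/c$, and set

$$A_t=\tfrac{t(t+1)}2,\qquad \alpha=A_T/J,\qquad \tau=R/\sqrt r,\qquad \varphi(z)=\tau\log(1+e^{z/\tau}).$$

Scalar functions act on symmetric matrices through their eigenvalues. For a symmetric $2p\times2p$ matrix $S$ with upper right block $S_{12}$, define

$$F(S)=f(\Theta_0+S_{12})+c\tau\operatorname{tr}S .$$

On the positive semidefinite cone, the trace acts as a nuclear-norm penalty. Because it is linear, unbiased sketching preserves it in expectation.

Let $\mathcal L(t)=\{\ell\ge0:2^\ell\text{ divides }t\}$. Start from $S_0=0$, $Z_0=-\tau\log(2p/r)I$ and $\widehat V_0=V_0=\varphi(Z_0)$. For $t=1,\dots,T$,

$$\begin{aligned}
\widetilde S_t&=(A_{t-1}S_{t-1}+t\widehat V_{t-1})/A_t,\\
Z_t&=\frac1{|\mathcal L(t)|}\Big(\sum_{\ell\in\mathcal L(t)}Z_{t-2^\ell}-\frac t\alpha\nabla F(\widetilde S_t)\Big),\qquad V_t=\varphi(Z_t),\\
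S_t&=(A_{t-1}S_{t-1}+t\widehat V_t)/A_t .
\end{aligned}\tag{5}$$

Here $\widehat V_t\succeq0$ is a sketch of $V_t$ of rank at most $s$.

With $\widehat V_t=V_t$ and only the anchor $\ell=0$, this is a standard accelerated mirror method [20]. Its analysis controls $\sum_t\|V_t-V_{t-1}\|_F^2$. Passing from there to long time intervals by Cauchy–Schwarz loses a power of $T$. The additional anchors control the increments over *all* dyadic intervals at a logarithmic cost.

### 3.2 Distributed implementation with low-rank messages

By (5), the dual matrix has the form

$$Z_t=\begin{pmatrix}0&Y_t\\Y_t^\top&0\end{pmatrix}-\mu_tI,\qquad Y_t=\frac1m\sum_iY_t^i .$$

The scalar $\mu_t$ does not depend on the data. Agent $i$ computes $Y_t^i$ locally, starting from $Y_0^i=0$:

$$Y_t^i=\frac1{|\mathcal L(t)|}\Big(\sum_{\ell\in\mathcal L(t)}Y^i_{t-2^\ell}-\frac t{2\alpha}\nabla f_i\big(\Theta_0+(\widetilde S_t)_{12}\big)\Big). \tag{6}$$

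In an *exchange*, the root sends at most $s$ vectors down the tree. Each agent multiplies them by a specified local matrix: some $Y_t^i$, a difference of two of these, or a transpose. The average of the results returns to the root. An exchange takes at most $2D$ rounds. The following two routines use nothing else.

**Lemma 2** (Track). *Suppose $Y\in\mathbb R^{p\times p}$ has $k$ singular values above $\beta$, where $k$ is unknown, and let $\gamma\ge2$. With probability at least $1-C\sqrt{p/s}/\gamma$, the root finds $M$ with $\|Y-M\|\le3\beta$ in $\mathcal O((1+k/s)\log\gamma)$ exchanges.*

**Lemma 3** (Apply). *Suppose the root knows a symmetric $M$ with $\|Z-M\|\le\beta\tau$, where $\beta\ge1$. For $0<\xi<1/2$, there is a real matrix $\Psi$, determined by $Z,M,\beta,\xi$, such that $\|\Psi-\varphi(Z)^{1/2}\|\le\xi\sqrt\tau$. The root can apply $\Psi$ to $s$ vectors in $\mathcal O(\beta^4\log^3(\beta/\xi))$ exchanges.*

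We use $\gamma=1/\xi=e^{C_2\Lambda}$, with $C_2$ sufficiently large.

**Algorithm 1** (one run)

**Data:** $\Theta_0$ and $R$. The root sets $M_0=0$.

**Iterate** $t=1,\dots,T$:

- **[S.1] Local update.** Each agent performs (6).
- **[S.2] Tracking.** Let $t^-=t-2^{\max\mathcal L(t)}$. The root runs Track on $Y_t-Y_{t^-}$ with threshold $4J\tau$. It adds the output to $M_{t^-}$ to obtain $M_t$.
- **[S.3] Sketching.** The root forms $M$ from $Z_t$ by putting $M_t$ in place of $Y_t$. It draws independent sign vectors $\omega_1,\dots,\omega_s$, computes $x_j=\Psi\omega_j$ by Apply with $\beta=12(L+1)J$, and broadcasts them.
- **[S.4] Averaging.** Each agent sets $\widehat V_t=\frac1s\sum_jx_jx_j^\top$ and updates $S_t$ by (5).

**Output:** $\Theta_0+(S_T)_{12}$.

Messages use fixed-point arithmetic. A run that overflows, or exceeds $CK\Lambda^C$ exchanges, stops and outputs $\Theta_0$.

**Restarts.** Begin with $\Theta_0=0$ and $R=1$. While $R\ge\max\{\sqrt\varepsilon,\zeta/c\}$, do the following.

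1. Perform $\lceil C\log(2\log_2(2/\varepsilon)/\delta)\rceil$ independent runs in parallel.
2. Select an output within Frobenius distance $R/6$ of a majority of the outputs. If there is none, select any output.
3. Replace $\Theta_0$ by the best rank-$r$ approximation of this output, and halve $R$.

Every agent knows all the outputs, so the last two steps need no communication.

## 4 Statistical-Computational Guarantees

Below, $\widetilde{\mathcal O}$ hides a fixed power of $\log(2mp\kappa G/(\varepsilon\delta))$.

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the restarted Algorithm 1 gives all agents the same $\widehat\Theta$, of rank at most $r$, with*

$$\|\widehat\Theta-\Theta^\star\|_F^2\le\varepsilon+C\zeta^2 .$$

*The number of rounds is at most*

$$C\,D\,\min\{\sqrt\kappa,\eta r\}\,\log^C(4\kappa p/r)\,\log(2/\varepsilon). \tag{7}$$

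*Each message has $\widetilde{\mathcal O}((1+\eta r/\sqrt\kappa)\,p)$ bits, and each link carries $\widetilde{\mathcal O}(\eta rp)$ bits in total.*

### 4.1 Statistical Guarantees

Lemma 1 and Theorem 1 together give the following.

**Corollary 1.** *Under Assumption 2 and $N\ge C\eta rp$, with probability at least $1-\delta-Ce^{-p/C}$,*

$$\|\widehat\Theta-\Theta^\star\|_F^2\le\varepsilon+C\,\frac{\sigma^2\eta rp}N ,$$

*at the costs stated in Theorem 1.*

We note three consequences.

**(i)** The sample requirement and the error match the centralized bounds up to constants. There is no condition on the local sample size $n$.

**(ii)** The $t$-th power of a gossip matrix has no zero entry once $\rho^t<1/m$, so $D\le1+\log m/(1-\rho)$. Thus (7) is within logarithmic factors of the round count in (3), or smaller. The traffic falls from at least $\sqrt\kappa\,p^2$ to $\widetilde{\mathcal O}(\eta rp)$.

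**(iii)** For bounded $\eta$ and $r\ge\sqrt\kappa$, each message is shorter than the estimate itself by a factor $\sqrt\kappa$, up to logarithms.

## 5 Lower Bounds

The next result allows shared randomness and unlimited local computation.

**Theorem 2.** *There is a universal $C_0$ with the following property. Let $p\ge r\ge\kappa\ge C_0$ and $rp\ge m\,e^{C_0\sqrt\kappa}$. Let $\Delta\ge1$ be an integer such that every graph ball of radius $\Delta-1$ holds at most $rp/(C_0\kappa^2)$ samples.*

*Consider a protocol that sends $B$ bits in total. Suppose that a designated agent achieves $\|\widehat\Theta-\Theta^\star\|_F^2\le10^{-3}$ with probability at least $2/3$ on every instance of Assumption 2 with $\eta=2$ and $\sigma=1$. Then:*

*(a) that agent receives at least $rp/3$ bits;*

*(b) the number of rounds is at least*

$$\frac{\Delta\sqrt\kappa}{C_0\log\big(m\kappa(2+B/(rp))\big)} .$$

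To compare the two theorems, take $N/(rp)$ and $p/r$ to be large constants with $N<p^2$. Take $m\ge C\kappa^2$ and $\log p=\Theta(\sqrt\kappa+\log m)$. Theorem 1 then uses $D\sqrt\kappa\operatorname{polylog}\kappa$ rounds and $\widetilde{\mathcal O}(rp)$ bits per link.

On this family, any protocol with $B\le p^2\operatorname{poly}(m,\kappa)$ needs $\Omega(\Delta\sqrt\kappa/\log(m\kappa))$ rounds. The choice $\Delta=1$ is valid on every graph, so the round count is nearly optimal whenever the diameter is polylogarithmic in $m$. Part (a) makes the traffic per link nearly optimal whenever an agent of bounded degree must output the estimate.

The factor $D$ is also necessary on some networks. Join a center to $g\ge C\kappa^2$ hubs by paths of length $h$, and attach $gh$ leaves to each hub. Then $D=2h+2$, and every ball of radius $h-1$ contains at most $3m/g$ agents. Hence $\Delta=h$ is valid.

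## 6 Conclusions

For low-rank regression with Gaussian design, acceleration does not require dense messages. The traffic per link can be nearly linear in the centralized sample requirement $\eta rp$, at the accelerated round count and the centralized error rate.

Several points remain open. We do not show that the factor $\eta$ in the traffic is necessary. The round lower bound needs dimension exponential in $\sqrt\kappa$. Our constants and logarithmic powers are large, and the protocol uses a spanning tree instead of gossip. Finally, the method relies on matrix-vector products and gives no analogous saving for sparse vectors, where there are known obstructions [12].

## References

[1] M. Maros, G. Scutari. Acceleration in distributed sparse regression. NeurIPS, 2022.

[2] A. Agarwal, S. Negahban, M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. Ann. Statist., 2012.

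[3] S. Negahban, M. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. Ann. Statist., 2011.

[4] S. Shalev-Shwartz, A. Gonen, O. Shamir. Large-scale convex minimization with a low-rank constraint. ICML, 2011.

[5] W. Zheng, A. Bellet, P. Gallinari. A distributed Frank–Wolfe framework for learning low-rank matrices with the trace norm. Mach. Learn., 2018.

[6] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. NeurIPS, 2017.

[7] J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.

[8] M. Maros, G. Scutari. Decentralized matrix sensing: Statistical guarantees and fast convergence. NeurIPS, 2023.

[9] Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.

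[10] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[12] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[13] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

[14] M. Baes, M. Bürgisser, A. Nemirovski. A randomized mirror-prox method for solving structured large-scale matrix saddle-point problems. SIAM J. Optim., 2013.

[15] Y. Carmon, J. Duchi, A. Sidford, K. Tian. A rank-1 sketch for matrix multiplicative weights. COLT, 2019.

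[16] Y. T. Lee, S. Vempala. Tutorial on the robust interior point method. arXiv, 2021.

[17] N. Hale, N. Higham, L. Trefethen. Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. SIAM J. Numer. Anal., 2008.

[18] A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. Inf. Inference, 2023.

[19] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[20] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[21] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Rev., 2011.

[22] L. Trefethen, J. Weideman. The exponentially convergent trapezoidal rule. SIAM Rev., 2014.

# A Appendix

Sec. A.1 introduces the potential function, and Sec. A.2 proves Theorem 1. Sec. A.3 proves Theorem 2. Sec. A.4 proves Lemmas 1–3.

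## A.1 Notation and elementary bounds

Fix a run with $\zeta\le cR$. For a symmetric $2p\times2p$ matrix $S$, write $Q(S)$ for $Q(S_{12})$. We use repeatedly that $\|S_{12}\|_*\le\frac12\operatorname{tr}S$ when $S\succeq0$.

**The comparator.** Let $\Theta^\star-\Theta_0=\sum_i\sigma_ia_ib_i^\top$ be a singular value decomposition, and put $U=\sum_i\sigma_i\binom{a_i}{b_i}\binom{a_i}{b_i}^\top$. The rank is at most $2r$, so

$$U_{12}=\Theta^\star-\Theta_0,\qquad \operatorname{tr}U\le3\sqrt rR,\qquad\|U\|_F\le2R .$$

Define $g(S)=F(S)-F(U)+5cR^2$. For $S\succeq0$, the matrix $H=(S-U)_{12}$ has $\|H\|_*\le\frac12(\operatorname{tr}S+\operatorname{tr}U)$. Since $\|\nabla f(\Theta^\star)\|\le c\tau$, it follows that

$$g(S)\ge\mathcal D_f(\Theta^\star+H,\Theta^\star)+\tfrac{c\tau}2\operatorname{tr}S\ge0. \tag{8}$$

**The dual potential.** Let $\Phi(z)=\int_{-\infty}^z\varphi$ and

$$P(Z)=\operatorname{tr}\Phi(Z)-\langle Z,U\rangle+4R^2 .$$

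The inequalities $\tau\varphi'\le\varphi$ and $\varphi(z)\ge z_+$ give $\Phi\ge\tau\varphi$ and $\Phi(z)\ge z_+^2/2$. Also $\langle Z,U\rangle\le\frac14\|Z_+\|_F^2+4R^2$. Therefore

$$P(Z)\ge\tfrac\tau2\operatorname{tr}\varphi(Z). \tag{9}$$

Because $0\le\varphi'\le1$, the function $P$ is convex, and its gradient $\varphi(Z)-U$ is 1-Lipschitz in Frobenius norm. Hence

$$\langle\varphi(Z)-U,Z'-Z\rangle\le P(Z')-P(Z)-\tfrac12\|\varphi(Z)-\varphi(Z')\|_F^2. \tag{10}$$

From $\Phi(z)\le\tau^2e^{z/\tau}$ we obtain $P(Z_0)\le8\Lambda R^2$.

**Smoothness.** For $V,V'\succeq0$,

$$4Q(V-V')\le\tfrac\alpha4\|V-V'\|_F^2+\tfrac{2K}r(\operatorname{tr}V+\operatorname{tr}V')^2. \tag{11}$$

If $K=\sqrt\kappa$, this follows from the first bound in Assumption 1(ii), since then $\alpha\ge16\kappa$. If $K=\eta r$, it follows from the second bound.

**The Lyapunov function.** Put $e_t=\widehat V_t-V_t$ and $t_\ell=2^\ell\lfloor t/2^\ell\rfloor$. Define

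$$E_t=A_tg(S_t)+4Q(e_t),\qquad \mathcal V_t=\sum_{u=1}^t\sum_{\ell\in\mathcal L(u)}\|V_u-V_{u-2^\ell}\|_F^2,$$

$$W_t=E_t+\alpha\sum_{\ell=0}^LP(Z_{t_\ell})+\frac\alpha4\mathcal V_t,\qquad\mathcal E=cA_TR^2 .$$

Every term of $W_t$ is nonnegative. Since $L=\mathcal O(\log(J\kappa))$, a large $C_1$ ensures $cJ\ge8(L+1)\Lambda$. This gives $W_0\le\mathcal E$.

## A.2 Proof of Theorem 1

We first treat messages as exact, and we account for rounding at the end.

**Proposition 1** (dual step). *Let $S(V)=(A_{t-1}S_{t-1}+tV)/A_t$. If $W_{t-1}\le100\mathcal E$, then $\operatorname{tr}V_t\le J\sqrt rR$ and*

$$A_tg(S(V_t))+\alpha\sum_{\ell=0}^L P(Z_{t_\ell})+\frac\alpha4\mathcal V_t\le W_{t-1}+5cR^2t+8KJ^2R^2\le106\mathcal E. \tag{12}$$

*Proof.* Write $G_t=\nabla F(\widetilde S_t)$. For any $V\succeq0$ we have $S(V)-\widetilde S_t=t(V-\widehat V_{t-1})/A_t$, and $t^2/A_t\le2$. Smoothness at $\widetilde S_t$, followed by convexity, gives

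$$A_tF(S(V))\le A_{t-1}F(S_{t-1})+tF(U)+t\langle G_t,V-U\rangle+2Q(V-\widehat V_{t-1}).$$

The last term is at most $4Q(V-V_{t-1})+4Q(e_{t-1})$. By (11),

$$A_tg(S(V))\le E_{t-1}+5cR^2t+t\langle G_t,V-U\rangle+\tfrac\alpha4\|V-V_{t-1}\|_F^2+\tfrac{2K}r(\operatorname{tr}V+\operatorname{tr}V_{t-1})^2. \tag{13}$$

For $\theta\in[0,1]$, let $Z(\theta)$ be the update in (5) with $\theta G_t$ in place of $G_t$, and let $V(\theta)=\varphi(Z(\theta))$. Then $\sum_{\ell\in\mathcal L(t)}(Z_{t-2^\ell}-Z(\theta))=\theta tG_t/\alpha$. Summing (10) over the anchors gives

$$\theta t\langle G_t,V(\theta)-U\rangle\le\alpha\sum_{\ell\in\mathcal L(t)}\Big[P(Z_{t-2^\ell})-P(Z(\theta))-\tfrac12\|V(\theta)-V_{t-2^\ell}\|_F^2\Big]. \tag{14}$$

For $\ell\in\mathcal L(t)$ we have $(t-1)_\ell=t-2^\ell$ and $t_\ell=t$. For other $\ell$ we have $t_\ell=(t-1)_\ell$. Also $0\in\mathcal L(t)$. Multiply (13), taken at $V=V(\theta)$, by $\theta$. Combining it with (14) and dropping nonnegative terms yields

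$$\alpha P(Z(\theta))\le105\mathcal E+\theta\,\tfrac{2K}r(\operatorname{tr}V(\theta)+\operatorname{tr}V_{t-1})^2. \tag{15}$$

Let $\bar x=J\sqrt rR$. By (9), $\operatorname{tr}\varphi(Z)\ge\bar x$ implies $\alpha P(Z)\ge\mathcal E/(2c)$. The hypothesis thus gives $\operatorname{tr}V_{t-1}<\bar x$, and (15) gives $\operatorname{tr}V(0)<\bar x$.

If $\operatorname{tr}V(\theta)=\bar x$ for some $\theta$, then (15) would give

$$\mathcal E/(2c)\le105\mathcal E+8KJ^2R^2\le106\mathcal E,$$

which is false. By continuity, $\operatorname{tr}V_t<\bar x$. Now (13) and (14) at $\theta=1$ give (12). ∎

**Proposition 2** (tracking). *Suppose $W_{t-1}\le100\mathcal E$. Let $k_u$ be the number of singular values of $Y_u-Y_{u^-}$ above $4J\tau$. Then $\sum_{u\le t}k_u\le r$. If the first $t$ calls to Track succeed, then $\|Y_t-M_t\|\le12(L+1)J\tau$.*

*Proof.* The recursion (5) gives

$$0\le\mu_u\le\tau\log(2p/r)+c\tau A_T/\alpha\le(J-1)\tau .$$

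The matrix $2(V_u)_{12}$ is obtained from $Y_u$ by replacing each singular value $x$ with $\varphi(x-\mu_u)-\varphi(-x-\mu_u)$. Since $z_+\le\varphi(z)\le z_++\tau$,

$$\|Y_u-2(V_u)_{12}\|\le\mu_u+\tau\le J\tau .$$

By Weyl's inequality, $(V_u-V_{u^-})_{12}$ has at least $k_u$ singular values above $J\tau$. By (12), $\mathcal V_t\le424\mathcal E/\alpha\le JR^2$. Hence

$$\sum_{u\le t}k_u\le\frac{\mathcal V_t}{J^2\tau^2}\le r .$$

Finally, the chain $t,t^-,(t^-)^-,\dots$ reaches $0$ in at most $L+1$ steps. Each step contributes an error of at most $12J\tau$. ∎

**Proposition 3** (sketching). *Suppose $W_{t-1}\le100\mathcal E$ and the first $t$ calls to Track succeed. Then the expectation over the sign vectors of step $t$ satisfies*

$$\mathbb E\,W_t\le W_{t-1}+5cR^2t+\mathcal E/T .$$

*Proof.* Lemma 3 applies, by Proposition 2. Let $\bar V=\mathbb E\widehat V_t=\Psi\Psi^\top$. Since $\|V_t^{1/2}\|_F^2\le Jr\tau$, our choice of $\xi$ gives

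$$\|\bar V-V_t\|_F\le\xi R\big(2\sqrt J+\sqrt{2p/r}\big),\qquad\operatorname{tr}\bar V\le1.01J\sqrt rR .$$

For a sign vector $\omega$ and $x=\Psi\omega$, we have $\mathbb E\|x\|^4\le3(\operatorname{tr}\bar V)^2$ and $Q(xx^\top)\le\eta\|x\|^4/2$. Moreover, $Q(H)\le(\kappa+p/r)\|H\|_F^2$ for every $H$. Using $\eta/s\le K/r$,

$$\mathbb EQ(e_t)\le\frac{3\eta}{2s}(\operatorname{tr}\bar V)^2+Q(\bar V-V_t)\le2KJ^2R^2. \tag{16}$$

The function $f$ is convex and $2(\kappa+p/r)$-smooth, so

$$\|\nabla f(\Theta)-\nabla f(\Theta^\star)\|_F^2\le4(\kappa+p/r)\,\mathcal D_f(\Theta,\Theta^\star).$$

Together with (8), (12) and $\|\nabla f(\Theta^\star)\|_F\le c\tau\sqrt p$, this gives $\|\nabla F(S(V_t))\|_F\le e^{C\Lambda}R$, where $C$ does not depend on $C_2$. For large $C_2$, therefore,

$$t\,|\langle\nabla F(S(V_t)),\mathbb Ee_t\rangle|\le R^2. \tag{17}$$

Smoothness gives

$$A_tg(S_t)\le A_tg(S(V_t))+t\langle\nabla F(S(V_t)),e_t\rangle+2Q(e_t).$$

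Add $4Q(e_t)$ and use (12), (16) and (17). The result is

$$\mathbb EW_t\le W_{t-1}+5cR^2t+21KJ^2R^2 .$$

The last term is at most $\mathcal E/T$, because $T\ge100J^2K/c$. ∎

**Accuracy of a run.** Freeze $W_t$ when it first exceeds $100\mathcal E$. If a call to Track fails earlier, set it to zero from then on. By Proposition 3, the final value has expectation at most $\mathcal E+5\mathcal E+\mathcal E$. By Markov's inequality, it exceeds $100\mathcal E$ with probability at most $0.07$.

Since $p/s\le\sqrt\kappa\,p/r$, Lemma 2 bounds the total failure probability of Track by $0.01$. So with probability at least $0.9$, all calls succeed and $W_t\le100\mathcal E$ throughout.

On this event $g(S_T)\le100cR^2$. By (8), $\operatorname{tr}S_T\le200\sqrt rR$, so the error $H=(S_T-U)_{12}$ has $\|H\|_*\le102\sqrt rR$. Then (8) and Assumption 1(i) give

$$\|H\|_F^2\le4(100+102^2)cR^2\le(R/12)^2 .$$

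**Restarts.** By Hoeffding's inequality and a union bound, a majority of the runs succeed at every restart, with probability at least $1-\delta$. In that case each successful output meets the selection rule. Any output that meets the rule is within $R/6$ of a successful one, so its error is at most $R/4$. Truncation to rank $r$ at most doubles the error. Hence $\|\Theta_0-\Theta^\star\|_F\le R$ is preserved when $R$ is halved. At termination, $R<\max\{\sqrt\varepsilon,\zeta/c\}$.

**Exchanges.** Up to the stopping time above, Proposition 2 and Lemma 2 show that tracking uses $\mathcal O((T+r/s)\Lambda)=\mathcal O(T\Lambda)$ exchanges. Sketching uses at most $CT\Lambda^C$. Since $T=\mathcal O(K\Lambda^4)$, a suitable cap of $CK\Lambda^C$ exchanges is not reached. Padding each run to this cap gives a fixed schedule. There are at most $\log_2(2/\varepsilon)$ restarts, which proves (7).

**Bits.** Let $\Xi=2mp\kappa G/\varepsilon$. Up to the stopping time, Proposition 1 bounds all sketches and query points by $\Xi^C$. Assumption 1(iii) then bounds all local matrices by $\Xi^C$.

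Each block of vectors computed in Track or Apply comes from a linear recursion with at most $C\Lambda^C$ steps. Each step has norm at most $\Xi^C$. Intermediate values and the amplification of rounding errors are therefore at most $\Xi^{C\Lambda^C}$.

Words of $C\Lambda^C\log\Xi$ bits thus prevent overflow and make the output errors smaller than any prescribed power of $1/\Xi$. The proof of Lemma 2 allows such errors explicitly, and (16) and (17) hold with room for them.

An exchange costs $\widetilde{\mathcal O}(sp)$ bits per link. The claims follow from $s\le1+\eta r/\sqrt\kappa$ and $Ks\le2\eta r$. ∎

## A.3 Proof of Theorem 2

Auxiliary notation in this section is local to it.

### A.3.1 Part (a)

Take $\Sigma=I$ and unit noise variance. The unit ball of matrices supported on the first $r$ rows contains $2^{rp}$ points at mutual distance at least $1/2$. Draw $\Theta^\star$ uniformly from them.

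The agent's own data carry at most $n/2$ bits of information about $\Theta^\star$. If it receives $B'$ bits, Fano's inequality gives $B'+n/2\ge\frac23rp-1$. Since $n\le rp/3$ and $rp\ge6$, we obtain $B'\ge rp/3$. ∎

### A.3.2 The hard instance for part (b)

Set

$$k=\lfloor\sqrt{\kappa-1}/2\rfloor,\qquad r_1=\lfloor r/(4k^2)\rfloor,\qquad p_1=\lfloor p/(4k^2)\rfloor,\qquad b=\lfloor r_1p_1/2\rfloor .$$

Then $b\ge rp/(C\kappa^2)$. By choosing $C_0$ large, we may assume that $k$ is large and $b\ge m\,e^{Ck}$. We may also assume that every ball of radius $\Delta-1$ holds at most $\alpha_0b$ samples, for a small universal $\alpha_0$.

Arrange $x\in\mathbb R^{2b}$ in an $r_1\times p_1$ matrix $\operatorname{mat}(x)$, and put $Ex=(2k)^{-1}I_{4k^2}\otimes\operatorname{mat}(x)$. Pad with zeros as needed. The map $E$ is an isometry into $\mathbb R^{p\times p}$, with $\operatorname{rank}Ex\le r$ and $\|Ex\|\le\|x\|/(2k)$.

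Let $O_1,O_2$ be independent Haar orthogonal $b\times b$ matrices. Put $U=\begin{pmatrix}0&O_2\\O_1&0\end{pmatrix}$, and let $e$ be the first basis vector. A sample is generated from independent standard Gaussians $g,w\in\mathbb R^{2b}$ and $w'\in\mathbb R^{p\times p}$ by

$$X=E\big(k(I-U)g-w\big)+(I-EE^\top)w',\qquad y=\sqrt k\,\langle e,g\rangle .$$

Let $\Sigma_0=I+k^2(2I-U-U^\top)$. The design covariance is $I+E(\Sigma_0-I)E^\top$. Its spectrum lies in $[1,1+4k^2]\subseteq[1,\kappa]$, and its rank-one variances are at most $2$.

By Gaussian conditioning, model (1) holds with $\Theta^\star=E\theta$ and noise variance $\sigma_0^2$, where

$$\theta=k^{3/2}\Sigma_0^{-1}(I-U)e,\qquad\|\theta\|^2\le\sigma_0^2=k\,e^\top\Sigma_0^{-1}e .$$

For a Haar matrix $O$, a fixed unit vector $e$, and $i\ge1$, we claim that

$$\|\langle e,O^ie\rangle\|_{L^2}\le2i^{3/2}/\sqrt b. \tag{18}$$

It suffices to consider $i\le b/2$. Orthonormalize $e,Oe,O^2e,\dots$ to obtain $q_0,q_1,\dots$. Given $Oq_0,\dots,Oq_{l-1}$, the vector $Oq_l$ is uniform on the unit sphere of a space of dimension $b-l$. For $l<i$, its projection on the span of $q_0,\dots,q_l$ has mean square at most $2i/b$. Thus $\|Oq_l-q_{l+1}\|_{L^2}\le2\sqrt{i/b}$. Summing over $l$ and using $q_i\perp e$ proves (18).

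Let $q\in(0,1)$ solve $q+q^{-1}=2+k^{-2}$. Then $q\ge e^{-1/k}$, $1-q=\sqrt q/k$, and

$$\Sigma_0^{-1}=(1+4k^2)^{-1/2}\sum_{j\in\mathbb Z}q^{|j|}U^j .$$

For $1\le j\le2k$, the coefficient of $U^je$ in $-\theta$ is therefore

$$\frac{\sqrt k\,q^{j-1/2}}{\sqrt{1+4k^2}}\ge\frac{\exp(-2)}{\sqrt{5k}} .$$

Put $z=-k^{-1/2}\sum_{j=k+1}^{2k}U^je$. The inner products $\langle e,U^je\rangle$ vanish for odd $j$, and (18) controls them for even $j\ne0$. So treating the vectors $U^je$ as orthonormal changes $\sigma_0^2$, $\|z\|^2$ and $\langle\theta,z\rangle$ by at most $Ck^C/\sqrt b$ in $L^1$. With probability at least $0.9$, it follows that

$$\|\theta\|^2\le\sigma_0^2\le1,\qquad\|z\|\le1.01,\qquad\langle\theta,z\rangle\ge0.06. \tag{19}$$

### A.3.3 Predicting the chain

We give the agents additional information. For $i=1,2$, agent $a$ receives

$$Y_a^i=kG_a^iO_i^\top+W_a^i,$$

where $G_a^i,W_a^i$ are independent standard Gaussian $n\times b$ matrices. All the $G_a^i$, all the $w'$, and all coins are public; call them $\varrho$. The samples above are functions of these data, with the rows of $(G_a^1,G_a^2)$ serving as the vectors $g$.

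Let $\Pi_h$ be the transcript of the first $h\Delta$ rounds. Extend the index of $O_j$ periodically, and put $v_0=e\in\mathbb R^b$ and $v_j=O_jv_{j-1}$. Thus $v_j$ is the nonzero block of $U^je$.

For a fixed set $\mathcal B$ of agents holding at most $\alpha_0b$ samples, let $P$ project onto the span of the rows of $G_a^j$, $a\in\mathcal B$. The superscript is again read modulo 2. A *$(j,h)$-predictor* is a vector $u$ with $\|u\|\le1$ that is a function of

$$\varrho,\quad\Pi_h,\quad O_{j+1},\quad O_jP,\quad(Y_a^1,Y_a^2)_{a\in\mathcal B}$$

for some such $\mathcal B$. Extra independent coins may be included in $\varrho$. Let $a_j(h)$ be the supremum of $\|\langle u,v_j\rangle\|_{L^2}$ over predictors, and let $a_j(-1)=0$. Put $\Gamma=18mk\sqrt{1+B/b}$.

**Lemma 4.** *For $1\le j\le2k$ and any $(j,h)$-predictor $u$, the variable $\phi=\langle u,O_j(I-P)v_{j-1}\rangle$ satisfies*

$$\|\phi\|_{L^2}\le\Gamma a_{j-1}(h-1)+Ck^{5/2}/\sqrt b .$$

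*Proof.* Write $O=O_j$, $O'=O_{j+1}$, $v=v_{j-1}$, $P^\perp=I-P$ and $b'=\operatorname{rank}P^\perp$. Drop the superscript from the data associated with $O$.

Let $\mathcal H$ consist of $\varrho$, $O'$, $OP$, the data of $\mathcal B$, and all data associated with $O'$. Given $\mathcal H$, the law of $O$ is invariant under right multiplication by rotations of the range of $P^\perp$. The predictor is a function of $\mathcal H$ and $(Y_a)_{a\notin\mathcal B}$.

Choose an orthonormal basis $(d_l)$ of that range, and let $A$ run over the matrices $d_ld_{l'}^\top-d_{l'}d_l^\top$ with $l<l'$. Direct calculation gives

$$\sum_AA^2=-(b'-1)P^\perp,\qquad\sum_A\langle x,Ay\rangle^2\le\|x\|^2\|y\|^2,$$

$$\sum_AAMA=P^\perp M^\top P^\perp-\operatorname{tr}(P^\perp M)P^\perp .$$

Let $\partial_A$ differentiate along $O\mapsto O\exp(tA)$, with $\mathcal H$ and all $Y_a$ fixed. The derivative of the log-likelihood is $\langle\mathsf S,OA\rangle$, where $\mathsf S=k\sum_{a\notin\mathcal B}W_a^\top G_a$. Integrate by parts with the test function $\phi\,\langle u,OAv\rangle$ and sum over $A$:

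$$(b'-1)\mathbb E\phi^2=\mathbb E\sum_A\Big[(\partial_A\phi)\langle u,OAv\rangle+\phi\langle u,OA\,\partial_Av\rangle+\phi\langle u,OAv\rangle\langle\mathsf S,OA\rangle\Big]. \tag{20}$$

*First term.* We have

$$\partial_Av=\sum_{1\le i\le(j-1)/2}(O'O)^iAv_{j-1-2i}.$$

So $\partial_A\phi$ is a sum of at most $j$ expressions $\langle x,Ay\rangle$, where $x,y$ have norm at most $1$ and do not depend on $A$. By Cauchy–Schwarz, the first term is at most $j$.

*Second term.* The formula for $\sum_AAMA$ bounds it by

$$\mathbb E\,|\phi|\sum_i\big(1+|\operatorname{tr}(P^\perp(O'O)^i)|\big).$$

The matrix $O'O$ is Haar and independent of $P$. By (18), this is at most $Cj^{5/2}\sqrt b\,\|\phi\|_{L^2}$.

*Third term.* All factors other than $\mathsf S$ are determined by $(\mathcal H,O,\Pi_h)$. We may therefore replace $W_a$ by $\bar W_a=\mathbb E[W_a\mid\mathcal H,O,\Pi_h]$. For any $x$ and $M$,

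$$\sum_A\langle x,Av\rangle\langle M,A\rangle=x^\top P^\perp(M-M^\top)P^\perp v .$$

The third term is thus at most $\mathbb E\,|\phi|\sum_{a\notin\mathcal B}\|N_av\|$, where

$$N_a=k\,(O^\top\bar W_a^\top G_a-G_a^\top\bar W_aO)P^\perp .$$

If $h=0$, then $\bar W_a=0$. Assume now that $h\ge1$.

Given $(\mathcal H,O)$, the matrices $W_a$ with $a\notin\mathcal B$ are independent, and fixing the transcript restricts them to a product set. The factor $\mathcal A_a$ of this set consists of those $W_a$ for which agent $a$, given its actual incoming messages, would send its actual outgoing messages. Hence $\bar W_a$ is the Gaussian mean of $\mathcal A_a$.

The messages that $a$ sends through round $h\Delta$, and those it receives before that round, are determined by $\varrho$, $\Pi_{h-1}$ and the data within distance $\Delta-1$ of $a$. So $N_a$ is a function of these quantities and $O$.

Choose a row of $N_a$ with probability proportional to its squared norm, and normalize it. The result is a $(j-1,h-1)$-predictor. Consequently, for any $x>0$,

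$$\mathbb E\big[\|N_av\|^2\,\mathbf 1\{\|N_a\|_F\le x\}\big]\le x^2a_{j-1}(h-1)^2. \tag{21}$$

A set of standard Gaussian measure $\pi$ has a conditional mean of squared norm at most $2\log(1/\pi)$, by Jensen's inequality for the moment generating function. There are at most $2^B$ transcripts, so $\mathcal A_a$ has measure at least $2^{-B}\exp(-b)$, except with probability $\exp(-b)$. Also $\|G_a\|\le3\sqrt b$, except with probability $\exp(-b/2)$. Outside these events,

$$\|N_a\|_F\le9k\sqrt{b(B+b)} .$$

By Cauchy–Schwarz and $\mathbb E\|N_a\|_F^4\le Ck^4b^8$, the exceptional events contribute at most $Ckb^2\exp(-b/8)$ to $\|N_av\|_{L^2}$.

Insert these bounds and (21) into (20). Using $b'-1\ge b/2$ and $m\le b$,

$$\tfrac b2\|\phi\|_{L^2}^2\le j+\|\phi\|_{L^2}\Big(Ck^{5/2}\sqrt b+9mk\sqrt{b(B+b)}\;a_{j-1}(h-1)\Big).$$

Solving this quadratic inequality proves the lemma. ∎

### A.3.4 Proof of part (b)

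Let $4\le j\le2k$, and let $u$ be a $(j,h)$-predictor. In the notation above,

$$v_j=OP^\perp v_{j-1}+OPO'v_{j-2},$$

and $(OPO')^\top u$ is a $(j-2,h)$-predictor. Apply this decomposition twice, using Lemma 4 each time. The remainder is $\langle u',v_{j-4}\rangle$, where $u'=((OPO')^2)^\top u$ and $\|u'\|\le\|PO'OP\|$.

The matrix $O'O$ is Haar and independent of $P$, and $\operatorname{rank}P\le\alpha_0b$. Concentration on the sphere and a net argument give $\|PO'OP\|\le1/32$, except with probability $2\exp(-b/C)$, provided $\alpha_0$ is small. Moreover, $32u'\,\mathbf 1\{\|u'\|\le1/32\}$ is a $(j-4,h)$-predictor. Since $b\ge\exp(Ck)$,

$$a_j(h)\le\tfrac1{32}a_{j-4}(h)+\Gamma\big(a_{j-1}(h-1)+a_{j-3}(h-1)\big)+2^{-2k}.$$

Induction on $j$ now gives

$$a_j(h)\le16\,(40\Gamma)^h2^{-j}\qquad(0\le j\le2k,\ h\ge0).$$

Indeed, the claim is trivial for $j\le4$. For larger $j$, the three terms are at most $8$, $4$ and $1$ times $(40\Gamma)^h2^{-j}$.

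Take $h=\lfloor k/(2\log_2(40\Gamma))\rfloor$, and suppose that the protocol uses fewer than $(h+1)\Delta$ rounds. The designated agent's output is then determined by $\varrho$, $\Pi_h$ and the data within distance $\Delta-1$.

Let $\hat\theta$ be the projection of $E^\top\widehat\Theta$ onto the unit ball. Each of its two blocks is a $(j,h)$-predictor for every $j$. Hence

$$\mathbb E|\langle\hat\theta,z\rangle|\le16\sqrt k\,2^{-k/2}. \tag{22}$$

On the event (19), the instance satisfies Assumption 2. So with probability at least $0.6$, (19) holds and $\|\hat\theta-\theta\|^2\le10^{-3}$. In that case $\langle\hat\theta,z\rangle\ge0.02$, which contradicts (22) for large $k$.

The protocol therefore uses at least $(h+1)\Delta\ge\Delta k/(2\log_2(40\Gamma))$ rounds. Finally, $b\ge rp/(C\kappa^2)$ gives $\log(40\Gamma)\le C\log(m\kappa(2+B/(rp)))$. ∎

## A.4 Supporting results

### A.4.1 Proof of Lemma 1

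We use [2, Proposition 1], specialized to the nuclear norm. With probability at least $1-Ce^{-N/C}$, all $H$ satisfy

$$\tfrac12\|\Sigma^{1/2}\operatorname{vec}H\|^2-\nu\|H\|_*^2\le\frac1N\sum_j\langle X_j,H\rangle^2\le2\|\Sigma^{1/2}\operatorname{vec}H\|^2+\nu\|H\|_*^2,$$

where $\nu=C(\mathbb E\|X_1\|)^2/N$.

A net argument gives $\|X_1\|\le C\sqrt{\eta p}$, both in expectation and with probability at least $1-2e^{-p}$. Hence $\nu\le c/r$ when $N\ge C\eta rp$. The triangle inequality, applied to a singular value decomposition, gives $\|\Sigma^{1/2}\operatorname{vec}H\|\le\sqrt\eta\,\|H\|_*$. Parts (i) and (ii) of Assumption 1 follow with $Q(H)=\frac1{2N}\sum_j\langle X_j,H\rangle^2$.

Given the noise vector $w$, the gradient $\nabla f(\Theta^\star)$ has the law of $(\|w\|/N)X_1$. Also $\|w\|\le2\sigma\sqrt N$, except with probability $e^{-N/2}$. This gives the stated $\zeta$. Gaussian tail bounds on $\max_j\|X_j\|_F$ and $\max_j|w_j|$ give the stated $G$. ∎

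### A.4.2 Proof of Lemma 2

Scale so that $\beta=1$. Choose $q=\mathcal O(\log\gamma)$ with $4^q\ge5\gamma^4$, and put $B=(YY^\top)^q$.

Try $j=2s,4s,8s,\dots$ in turn. If $2j\ge p$, obtain $Y$ by multiplying it with the identity, and stop. Otherwise, draw $\Omega\in\mathbb R^{p\times2j}$ with independent $\mathcal N(0,1/j)$ entries, and compute $\mathsf K$ with $\|\mathsf K-B\Omega\|\le1$. Stop if $\sigma_j(\mathsf K)\le\gamma$.

Let $\mathsf U$ contain the top $j$ eigenvectors of $B$. We have $\mathbb E\|\Omega\|\le C\sqrt{p/j}$. By [21, Proposition 10.2], a standard Gaussian $j\times2j$ matrix with $j\ge2$ has a pseudoinverse of expected norm at most $e\sqrt{2/j}$. Markov's inequality and a sum over the trials show that

$$\|\Omega\|\le\gamma-1,\qquad\sigma_j(\mathsf U^\top\Omega)\ge1/\gamma$$

hold in every trial, except with probability $C\sqrt{p/s}/\gamma$. Assume that they do.

If $j>k$, then $\sigma_j(B)\le1$, so the routine stops. Trial $j$ takes $\mathcal O(qj/s)$ exchanges, and the total is $\mathcal O(q(1+k/s))$.

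Suppose the routine stops by the singular value test. Then

$$\sigma_j(B)\le\gamma\,\sigma_j(B\Omega)\le2\gamma^2 .$$

Let $x$ be a unit vector orthogonal to the range of $\mathsf K$, so that $\|\Omega^\top Bx\|\le1$. Split $Bx=y_1+y_2$, with $y_1$ in the range of $\mathsf U$ and $y_2$ orthogonal to it. Then $\|y_2\|\le2\gamma^2$ and $\|y_1\|\le\gamma(1+2\gamma^3)$. By Jensen's inequality,

$$\|Y^\top x\|^{2q}\le x^\top Bx\le5\gamma^4\le4^q .$$

If $\mathsf V$ is an orthonormal basis for the range of $\mathsf K$, it follows that $\|Y-\mathsf V\mathsf V^\top Y\|\le2$. The root computes $\mathsf V^\top Y$ to accuracy $1$ in $\mathcal O(j/s)$ further exchanges, and multiplies by $\mathsf V$. ∎

### A.4.3 Proof of Lemma 3

Scale so that $\tau=1$, and let $\psi(z)=\sqrt{\log(1+e^z)}$.

Every point $z=\sinh(x+\mathrm iy)$ with $|y|\le\pi/4$ satisfies $(\operatorname{Im}z)^2\le\frac12+(\operatorname{Re}z)^2$. The function $\psi$ extends analytically to this region, as follows.

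- For $|\operatorname{Re}z|\le1$, we have $|\operatorname{Im}z|<\pi/2$, so $\log(1+e^z)$ has positive real part.
- For $\operatorname{Re}z\ge1$, use $\sqrt{z+\log(1+e^{-z})}$.
- For $\operatorname{Re}z\le-1$, use $e^{z/2}\sqrt{e^{-z}\log(1+e^z)}$.

The extension satisfies $|\psi(z)|\le C(1+|z|)^{1/2}$.

Let $\mathcal C$ consist of the two curves $\sinh(\mathbb R\pm\mathrm i\pi/8)$, oriented counterclockwise around the real axis. Cauchy's formula gives

$$\psi(Z)-\psi(M)=\frac1{2\pi\mathrm i}\int_{\mathcal C}\psi(z)\big[(z-Z)^{-1}-(z-M)^{-1}\big]\,dz .$$

The bracket has norm at most $\beta/|\operatorname{Im}z|^2$. It is also $\mathcal O(|z|^{-2})$ at infinity, which justifies the unbounded contour.

Parametrize each curve by $x$. The integrand is then analytic for $|\operatorname{Im}x|\le\pi/16$, with norm at most $C\beta e^{-|\operatorname{Re}x|/2}$.

By [22, Theorem 5.1], consider a function that is analytic in a strip of half-width $a$, decays uniformly there, and has integral of its modulus at most $I_0$ on every horizontal line. The trapezoidal rule with step $h$ integrates it with error at most $2I_0/(e^{2\pi a/h}-1)$.

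Apply this to each bilinear form of the integrand, and truncate at $|x|\le C\log(\beta/\xi)$. We obtain operator-norm error at most $\xi/2$ with $\mathcal O(\log^2(\beta/\xi))$ nodes. Every node has $|\operatorname{Im}z|\ge1/3$, and every weight is at most $(\beta/\xi)^C$.

The root computes $\psi(M)$ and $(z-M)^{-1}$ by itself. For the remaining resolvent, put $A=(z-Z)(z-M)^{-1}$. Then

$$A=I-(Z-M)(z-M)^{-1},\qquad A^{-1}=I+(Z-M)(z-Z)^{-1},$$

so both matrices have norm at most $1+3\beta$. Starting from $y=0$, the iteration

$$y\leftarrow y-(1+3\beta)^{-2}A^*(Ay-\omega)$$

converges to $A^{-1}\omega$ with contraction factor at most $1-(1+3\beta)^{-4}$. Each step costs $\mathcal O(1)$ exchanges for a block of $s$ vectors, and $(z-Z)^{-1}=(z-M)^{-1}A^{-1}$.

A fixed number $\mathcal O(\beta^4\log(\beta/\xi))$ of steps per node makes the remaining error at most $\xi/2$. The resulting map is linear in $\omega$, and its real part is the required $\Psi$. ∎
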